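# Limits of Privacy Amplification by Shuffling for Randomizers with Small Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling the reports of $n$ users amplifies the guarantee of an $\varepsilon_0$-DP local randomizer. Feldman, McMillan and Talwar stated a sharper amplification bound for neighboring datasets on which the protected user's two report distributions are within total variation distance $\beta$. An erratum withdrew the proof and left the statement open. We show that it is false. For $\varepsilon_0\approx\ln n$ and $\delta=n^{-2}$, it can give $\varepsilon=O(1/\ln n)$ when the true value is $(1-o(1))\ln n$. It can also understate the order-2 Rényi divergence by a factor of $\Theta(n)$.

The missing parameter is the total variation distance $\gamma$ between the protected user and the other users. We prove a bound in terms of $(\varepsilon_0,\beta,\gamma)$, with $\beta\le\gamma$, for adaptive randomizers with finite ranges. It is exactly optimal under the one-sided privacy condition that its proof uses. Under ordinary local DP it is optimal up to factors $1+o(1)$ in $\varepsilon$ and $\delta$, provided that $\beta+(e^{\varepsilon_0}+1)\gamma\le e^{\varepsilon_0}-1$ and $\ln(1/\delta)\le n^{o(1)}$. For Hadamard response with $\varepsilon_0=\ln n$ and $\delta=n^{-2}$, it gives $\varepsilon\le\ln\ln n+O(1)$, while no clone or blanket decomposition certifies $\varepsilon=\ln(n-1)$.

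## 1 Introduction

We study protocols in which each of $n$ users passes a record through an $\varepsilon_0$-DP local randomizer, and a random permutation hides who sent which report. Such protocols can be much more private than their individual reports [EFMRTT19, CSUZZ19]. The worst case over all randomizers is known up to constant factors, for approximate DP when $n\gtrsim e^{\varepsilon_0}\ln(1/\delta)$ [FMT21] and for a wide range of Rényi orders [FMT23].

Many randomizers are better than the worst case. To exploit this, Feldman, McMillan and Talwar [FMT23, Lemma 3.5] proposed a reduction to a pair of multinomial distributions with one extra parameter. This parameter measures the total variation distance $\beta$ between the two possible reports of the user whose record changes. The same reduction underlies the variation-ratio bounds of Wang et al. [W+23].

An erratum to [FMT23] identifies a gap in the proof and conjectures that the original general results are nevertheless true. It gives a replacement lemma with an additional hypothesis, and a bound for $k$-randomized response ($k$RR) that is numerically close to a lower bound. Su, Cheng and Wang [SCW25] trace the gap through later papers. We know of no earlier counterexample to the lemma.

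The established reductions decompose each randomizer into components that are common to all users. Among these reductions, the privacy blanket of Balle et al. [BBGN19] is optimal [SCW25]. Recent work gives precise large-$n$ asymptotics for blanket bounds [TL26] and for fixed finite randomizers [Shv26]. These results do not determine what $\beta$ guarantees at a given $n$, particularly when $e^{\varepsilon_0}$ is comparable to $n$.

### 1.1 Our contribution

Throughout, $\lambda=e^{\varepsilon_0}>1$, $n\ge2$, and all randomizers have finite ranges.

Our first contribution is a counterexample with three inputs and four outputs (Theorem 3.1). At $\lambda=n$, the proposed reduction bounds the order-2 Rényi divergence by $2/n$, while its true value is at least $1/8$ for $n\ge10$. No counterexample can have a gap larger than $2n$. At $\lambda=2n/\ln n$ and $\delta=n^{-2}$, the reduction gives $\varepsilon\le3/\ln n$ for large $n$, while the true value exceeds $\ln n-2\ln\ln n$. As in the lemma, these statements concern a given pair of datasets. We also show that the original bound for $k$RR is false for every $k\ge3$.

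In the counterexample, the protected user's two report distributions are close to each other but far from everyone else's. Our second contribution is an optimal bound that accounts for this distance, $\gamma\ge\beta$. Theorem 4.2 reduces every adaptive protocol to an explicit pair of histograms on five labels. One consequence, valid for all $n$ and $\varepsilon_0$, is
$$\chi^2\le\frac{2\beta(\lambda-1)}{(1-\gamma)\,n}.$$
The proof needs only one direction of the local DP inequality between the protected user and the others, and under that condition the five-label pair is attained exactly. For two-sided local DP, Theorem 5.1 matches it up to factors $1+o(1)$ when $\beta+(\lambda+1)\gamma\le\lambda-1$ and $\ln(1/\delta)\le n^{o(1)}$.

The case $\gamma=\beta$ is the most useful one. It says that the erratum's bound for $k$RR holds for *every* $\varepsilon_0$-DP randomizer whose total variation diameter is at most that of $k$RR. Section 6 shows that no decomposition into common components can prove this. Our proof instead exchanges the reports of two users, which requires only that those two users' distributions overlap.

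Swapping the protected user with another one goes back to [EFMRTT19]. Clones come from [FMT21], and cloning only the part on which two reports differ comes from [FMT23]. Expressing a hockey-stick divergence as the expected positive part of a sum is due to [BBGN19]. The new step is the exchange count in Lemma 4.4.

## 2 Preliminaries

Write $x_+=\max\{x,0\}$. The hockey-stick divergence is $H_t(P\|Q)=\sum_z(P(z)-tQ(z))_+$, and $\mathrm{TV}=H_1$. Two distributions are $(\varepsilon,\delta)$-*indistinguishable* if $H_{e^\varepsilon}\le\delta$ in both directions. The Rényi divergence of order 2 is $D_2=\ln(1+\chi^2)$, where $\chi^2(P\|Q)=\sum_z(P(z)-Q(z))^2/Q(z)$.

A pair $(Q_0,Q_1)$ *dominates* $(P_0,P_1)$ if one randomized map sends $Q_b$ to $P_b$ for both $b\in\{0,1\}$. Domination bounds every divergence that satisfies the data processing inequality.

**Lemma 2.1** ([Bla53]). *On finite spaces, $(Q_0,Q_1)$ dominates $(P_0,P_1)$ if and only if $H_t(P_b\|P_{1-b})\le H_t(Q_b\|Q_{1-b})$ for all $t\ge1$ and both $b$.*

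We use the adaptive model of [FMT23]. The algorithm $\mathcal A_{\rm s}$ draws a uniform permutation $\pi$ of $[n]$, computes $z_j=\mathcal R^{(j)}(z_{1:j-1},x_{\pi(j)})$ for $j=1,\dots,n$, and releases $z_{1:n}$. Fix neighboring datasets $X_b=(x_1^b,x_2,\dots,x_n)$. At a given step $j$ and history $z_{1:j-1}$, denote the report distributions by
$$a_b=\mathcal R^{(j)}(z_{1:j-1},x_1^b),\qquad r_i=\mathcal R^{(j)}(z_{1:j-1},x_i)\quad(i\ge2).$$
The randomizers are $\varepsilon_0$-DP if, for every history, changing the record changes each output probability by a factor of at most $\lambda$. Any two report distributions are then within total variation distance $\tau=(\lambda-1)/(\lambda+1)$.

Let $\mathrm{Hist}(v';v)$ be the law of the counts $(n_y)_y$ obtained from one draw from $v'$ and $n-1$ draws from $v$, all independent.

**Lemma 2.2** (cf. [BBGN19]). *Let $v_0,v_1$ vanish wherever $v$ does. Put $V_b=\mathrm{Hist}(v_b;v)$ and $V=\mathrm{Hist}(v;v)$. Then*
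$$\frac{V_b}{V}=\frac1n\sum_y n_y\frac{v_b(y)}{v(y)},\qquad H_t(V_0\|V_1)=\frac1n\,\mathbb E\Big(\sum_{j=1}^nG_j\Big)_+,$$
*where the $G_j$ are independent copies of $(v_0(Y)-tv_1(Y))/v(Y)$ with $Y\sim v$.*

*Proof.* In a uniformly random order, the draws equal $y_{1:n}$ with probability $\frac1n\sum_jv_b(y_j)\prod_{k\ne j}v(y_k)$. Dividing by $\prod_kv(y_k)$ gives the first identity, which implies the second. ∎

For $0<p\le1/(\lambda+1)$, let $\rho=1-(\lambda+1)p$. The pair from [FMT23] is $P_b(\varepsilon_0,p)=\mathrm{Hist}(v_b;v)$ on the labels $0,1,2$, where
$$v_0=(\lambda p,\,p,\,\rho),\qquad v_1=(p,\,\lambda p,\,\rho),\qquad v=(p,\,p,\,1-2p).\tag{1}$$
The withdrawn statement is the following.

**Claim $\mathsf L(p)$** ([FMT23, Lemma 3.5]). *Suppose that the randomizers are $\varepsilon_0$-DP, and that at every step and history there are $p'\le p$ and distributions $Q^0,Q^1,Q,Q_2,\dots,Q_n$ with*
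$$a_b=\lambda p'Q^b+p'Q^{1-b}+(1-(\lambda+1)p')Q,\qquad r_i=p'Q^0+p'Q^1+(1-2p')Q_i.$$
*Then $(P_0(\varepsilon_0,p),P_1(\varepsilon_0,p))$ dominates $(\mathcal A_{\rm s}(X_0),\mathcal A_{\rm s}(X_1))$.*

Its hypothesis implies $\mathrm{TV}(a_0,a_1)\le(\lambda-1)p$.

We use the Chernoff bound in this form: a sum of independent $[0,1]$-valued variables with mean $\mu$ is below $\mu-\sqrt{2\mu\ell}$ with probability at most $e^{-\ell}$.

## 3 A Counterexample to the Total Variation Bound

We first define the distributions used in all of our results. Call $(\beta,\gamma)$ *admissible* if $0<\beta\le\gamma$ and $\beta+\lambda\gamma\le\lambda-1$. Every pair with $0<\beta\le\gamma\le\tau$ is admissible. Set
$$p=\frac{\beta}{\lambda-1},\qquad q=\frac{\gamma-\beta}{\lambda-1},\qquad s=1-\frac{\beta+\lambda\gamma}{\lambda-1},$$
and define three probability distributions:

| label | 0 | 1 | 2 | 3 | 4 |
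|---|---|---|---|---|---|
| $u_0$ | $\lambda p$ | $p$ | $\lambda q$ | $s$ | $0$ |
| $u_1$ | $p$ | $\lambda p$ | $\lambda q$ | $s$ | $0$ |
| $u_*$ | $p$ | $p$ | $q$ | $s$ | $\gamma$ |

Let $U_b=\mathrm{Hist}(u_b;u_*)$.

The randomizer $\mathcal R_{\beta,\gamma}$ takes $x\in\{0,1,*\}$, draws a label from $u_x$, and replaces label 4 by label 3. It is $\varepsilon_0$-DP exactly when $s+\gamma\le\lambda s$, that is, when
$$\beta+(\lambda+1)\gamma\le\lambda-1.\tag{2}$$
Let $M_b$ be the law of its histogram on $X_b=(b,*,\dots,*)$. The shuffled output is a uniform ordering of this histogram, so the two have the same divergences. Put $\theta=s/(s+\gamma)$. Under (2) we have $\theta\ge\max\{s,1/\lambda\}$.

Each of the pairs $P$, $U$ and $M$ is reversed by exchanging labels 0 and 1. It therefore suffices to study one direction of each divergence.

**Theorem 3.1.** *Let $p=n^{-2}$. In each case below, there are an $\varepsilon_0$-DP randomizer with three inputs and four outputs, and neighboring datasets, that satisfy the hypothesis of $\mathsf L(p)$ and have the stated property. Here $P_b=P_b(\varepsilon_0,p)$.*

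*(a) If $\lambda=n\ge10$, then $D_2(P_0\|P_1)\le2/n$, but $D_2(\mathcal A_{\rm s}(X_0)\|\mathcal A_{\rm s}(X_1))\ge1/8$.*

*(b) If $\lambda=2n/\ln n$ and $n$ is sufficiently large, then $P_0$ and $P_1$ are $(3/\ln n,\,n^{-2})$-indistinguishable, but $\mathcal A_{\rm s}(X_0)$ and $\mathcal A_{\rm s}(X_1)$ are not $(\ln n-2\ln\ln n,\,n^{-2})$-indistinguishable.*

*Proof.* Consider any $0<p\le1/(\lambda+2)$. Use $\mathcal R_{\beta,\gamma}$ with $\beta=(\lambda-1)p$ and with equality in (2). Then $\gamma\ge\beta$, $\theta=1/\lambda$ and $s+\gamma=(1-p)\lambda/(\lambda+1)$. The hypothesis of $\mathsf L(p)$ holds with $Q^b$ the point mass at label $b$.

Let $E$ be the event that one report is 0 and all the others are 3. Lemma 2.2 gives
$$M_0(E)=p(s+\gamma)^{n-1}\Big(\lambda+\frac{n-1}\lambda\Big),\qquad M_1(E)=p(s+\gamma)^{n-1}\Big(1+\frac{n-1}\lambda\Big).\tag{3}$$
In particular,
$$M_0(E)\ge\lambda p(1-np)e^{-n/\lambda},\qquad\frac{M_0(E)}{M_1(E)}\ge\frac{\lambda}{1+n/\lambda}.\tag{4}$$

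For the pair (1), the same lemma gives $P_1/V\ge\rho$ and $(P_0-P_1)/V=(\lambda-1)(n_0-n_1)/n$. Also $\mathbb E_V(n_0-n_1)^2=2np$. Hence
$$\chi^2(P_0\|P_1)\le\frac{2p(\lambda-1)^2}{\rho n},\qquad\frac{P_0}{P_1}\le1+\frac{\lambda n_0}{\rho n},\qquad\Pr_{P_0}[n_0\ge k]\le\frac{((\lambda+n)p)^k}{k!}.\tag{5}$$
The last inequality is a union bound over sets of $k$ users.

(a) Here $\rho\ge(1-1/n)^2=p(\lambda-1)^2$, so (5) gives $D_2(P_0\|P_1)\le2/n$. Since $s+\gamma=1-1/n$, equation (3) gives
$$\chi^2(M_0\|M_1)\ge\frac{(M_0(E)-M_1(E))^2}{M_1(E)}\ge\frac{(1-1/n)^2}{2e}\ge0.148.$$
Finally, $\ln1.148>1/8$.

(b) For large $n$, (5) gives $\Pr_{P_0}[n_0\ge2]\le n^{-2}$. When $n_0\le1$, it gives $P_0/P_1\le1+3/\ln n$. This proves the first assertion.

By (4), for large $n$ we have $M_0(E)>2n^{-2}$ and $M_0(E)/M_1(E)\ge2n/\ln^2n$. Thus at $t=n/\ln^2n$,
$$H_t(M_0\|M_1)\ge M_0(E)/2>n^{-2}.\qquad∎$$

In this example, the protected user almost always sends label 2, which the other users rarely send. If no label 2 appears, a lone label 0 is very likely to be that user's report.

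Even a bound on the distance between all pairs of inputs does not make the claim exactly true.

**Proposition 3.2.** *Claim $\mathsf L(p)$ fails for every $n\ge2$, $\varepsilon_0>0$ and $0<p<1/(\lambda+1)$, for a randomizer of total variation diameter $(\lambda-1)p$. For $p=1/(\lambda+k-1)$ with $k\ge3$, it fails for $k$RR. Thus the original Theorem 5.2 of [FMT23] is false for these $k$.*

*Proof.* Let input $b\in\{0,1\}$ produce a draw from $v_b$, or use $k$RR on $\{0,\dots,k-1\}$. Take $X_b=(b,0,\dots,0)$. The event that every report is 0 shows that the true divergence $H_t$ is at least $(\lambda-t)\lambda^{n-1}p^n$.

Since $\rho>0$, Lemma 2.2 shows that $P_0/P_1$ attains its maximum $\lambda$ only when $n_0=n$. For $t<\lambda$ sufficiently close to $\lambda$, we therefore have $H_t(P_0\|P_1)=(\lambda-t)p^n$, which is smaller. ∎

## 4 Optimal Analysis with Two Variation Parameters

**Definition 4.1.** A protocol is $(\beta,\gamma)$-*bounded* on $X_0,X_1$ if at every step and history, for both $b$ and all $i\ge2$,
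$$a_b\le\lambda a_{1-b},\qquad a_b\le\lambda r_i,\qquad\mathrm{TV}(a_0,a_1)\le\beta,\qquad\mathrm{TV}(a_b,r_i)\le\gamma.$$

The first two conditions are pointwise and follow from $\varepsilon_0$-DP. We do not require $r_i\le\lambda a_b$.

**Theorem 4.2.** *Let $(\beta,\gamma)$ be admissible. If an adaptive protocol is $(\beta,\gamma)$-bounded on $X_0,X_1$, then $(U_0,U_1)$ dominates $(\mathcal A_{\rm s}(X_0),\mathcal A_{\rm s}(X_1))$. Moreover, some non-adaptive $(\beta,\gamma)$-bounded protocol has output histograms with laws exactly $U_0$ and $U_1$.*

For the second assertion, use the randomizer $x\mapsto u_x$ on $(b,*,\dots,*)$. Because of label 4, this randomizer is not $\varepsilon_0$-DP. Section 5 treats the two-sided condition.

Three cases relate the theorem to [FMT23].

- Taking $\beta=(\lambda-1)p$ and $\gamma=\tau$ gives a valid conclusion under the unchanged hypothesis of $\mathsf L(p)$.
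- Taking $\beta=\gamma=(\lambda-1)/(\lambda+k-1)$ gives the erratum's pair for $k$RR [FMT23, Theorem 7.4]. It now applies to all $\varepsilon_0$-DP randomizers of at most that diameter.
- Taking $\beta=\gamma=\tau$ gives $q=s=0$. So $\mathsf L(1/(\lambda+1))$, the endpoint excluded from Proposition 3.2, is true.

The theorem also shows that the gap in Theorem 3.1(a) has the largest possible order. Under the hypothesis of $\mathsf L(p)$, the true $\chi^2$ is at most $\chi^2(u_0\|u_1)\le2p(\lambda-1)^2$. Cauchy–Schwarz, applied to the statistic $n_0$, gives $\chi^2(P_0\|P_1)\ge\beta^2/(np)=p(\lambda-1)^2/n$. The ratio is thus at most $2n$. By concavity of the logarithm, the same holds for $D_2$.

The following closed forms are proved in Appendix A.

**Corollary 4.3.** *In the setting of Theorem 4.2,*
$$\chi^2(\mathcal A_{\rm s}(X_0)\|\mathcal A_{\rm s}(X_1))\le\frac{2\beta(\lambda-1)}{(1-\gamma)n}.$$
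*Further, let $\delta\in(0,1)$ and $\ell=\ln(2/\delta)$. Suppose that either $n\ge8\lambda\ell$ and $C=1$, or $(1-\gamma)n\ge8\ell$ and $C=1/(1-\gamma)$. Then the two outputs are $(\varepsilon,\delta)$-indistinguishable for*
$$\varepsilon=\ln\left(1+C\left(4\sqrt{\frac{\beta(\lambda-1)\ell}{n}}+\frac{6(\lambda-1)\ell}{n}\right)\right).$$

For fixed $\gamma<1$, the second alternative places no upper limit on $\varepsilon_0$.

To prove Theorem 4.2, fix $t\in[1,\lambda)$. At each step and history define
$$w=\frac{(a_0-ta_1)_+}{\lambda-t},\qquad y=(ta_1-a_0)_+.$$
Since $a_0-ta_1\le(1-t/\lambda)a_0\le(\lambda-t)r_i$, we have $w\le r_i$ for every $i\ge2$. Wherever $y>0$, we have $w=0$ and $r_i>0$. We read $0/0$ as $0$.

Consider the following auxiliary process, in which user 1 does not take part. It keeps a pool of users, initially $\{2,\dots,n\}$. At each step $j=1,\dots,n$, it uses the distributions determined by its own history $z_{1:j-1}$.

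1. Choose $I$ uniformly from the pool, or set $I=2$ if the pool is empty. Draw $z_j\sim r_I$.
2. With probability $w(z_j)/r_I(z_j)$, call step $j$ a *clone*, set $G_j=\lambda-t$, and leave the pool unchanged.
3. Otherwise, set $G_j=-y(z_j)/r_I(z_j)$ and remove $I$ from the pool.

**Lemma 4.4.** $\displaystyle H_t(\mathcal A_{\rm s}(X_0)\|\mathcal A_{\rm s}(X_1))\le\frac1n\,\mathbb E\Big(\sum_{j=1}^nG_j\Big)_+.$

*Proof.* Fix a transcript $z$, which determines the randomizer at every step. Let $w_j,y_j,r_{i,j}$ be the values at $z_j$ of the step-$j$ functions $w,y,r_i$. Put $l_{i,j}=r_{i,j}-w_j\ge0$ and
$$\Delta(z)=\Pr[\mathcal A_{\rm s}(X_0)=z]-t\Pr[\mathcal A_{\rm s}(X_1)=z].$$
Then
$$n!\,\Delta(z)=\sum_{j=1}^n\ \sum_{\pi:\,\pi(j)=1}\big((\lambda-t)w_j-y_j\big)\prod_{k\ne j}\big(w_k+l_{\pi(k),k}\big).\tag{6}$$
For a nonempty $S\subseteq[n]$ and an injection $\sigma:[n]\setminus S\to\{2,\dots,n\}$, write
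$$W(S,\sigma)=\prod_{k\in S}w_k\prod_{k\notin S}l_{\sigma(k),k}.$$
Expand (6), letting $S$ be the set of positions that contribute a factor $w$.

*Positive terms.* Exactly $|S|!$ permutations extend a given $\sigma$, and each places user 1 in $S$. These terms therefore sum to
$$(\lambda-t)\sum_{S\ne\emptyset,\,\sigma}|S|!\,W(S,\sigma).$$

*Negative terms.* These are indexed by $S$, the position $j\notin S$ of user 1, and an injection $\sigma'$ of $[n]\setminus(S\cup\{j\})$ into $\{2,\dots,n\}$. Each index again arises from $|S|!$ permutations. Discard the terms with $S=\emptyset$, which can only increase (6).

For $S\ne\emptyset$, the injection $\sigma'$ omits exactly $|S|$ of the users $2,\dots,n$. So it has $|S|$ extensions $\sigma$ to position $j$, one for each user who could exchange places with user 1. Divide the term equally among these extensions. For each of them, $y_j=l_{\sigma(j),j}\,y_j/r_{\sigma(j),j}$. The retained negative terms thus have total magnitude
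$$\sum_{S\ne\emptyset,\,\sigma}(|S|-1)!\,W(S,\sigma)\sum_{j\notin S}\frac{y_j}{r_{\sigma(j),j}}.$$

Combining the two sums gives
$$\Delta(z)\le\frac1n\sum_{S\ne\emptyset,\,\sigma}\frac{(|S|-1)!}{(n-1)!}\,W(S,\sigma)\left[(\lambda-t)|S|-\sum_{j\notin S}\frac{y_j}{r_{\sigma(j),j}}\right].\tag{7}$$

Now consider the event that the auxiliary process has transcript $z$, clone set $S\neq\emptyset$, and user $\sigma(j)$ at each $j\notin S$. A clone step contributes a factor $w_j$ to its probability, whichever user was chosen. Any other step contributes $l_{\sigma(j),j}$ divided by the current pool size. At those steps the pool sizes are $n-1,n-2,\dots,|S|$.

The event therefore has probability $\frac{(|S|-1)!}{(n-1)!}W(S,\sigma)$, and on it the bracket in (7) equals $\sum_jG_j$. Taking positive parts and summing over $z$ proves the lemma. ∎

Let $G^*$ take the values
$$\lambda-t,\quad1-t\lambda,\quad\lambda(1-t),\quad1-t,\quad0$$
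with probabilities $p,p,q,s,\gamma$, respectively. This is the variable that Lemma 2.2 associates with $(U_0,U_1)$. The next lemma compares $G_j$ with $G^*$ in the convex order.

**Lemma 4.5.** *Condition on the auxiliary process before step $j$. Then $\mathbb E(G_j+c)_+\le\mathbb E(G^*+c)_+$ for every $c\in\mathbb R$.*

*Proof.* Condition also on $I=i$. Both variables have mean $1-t$, and $x_+=x+(-x)_+$. It therefore suffices to show $\psi\le\psi^*$, where
$$\psi(c)=\mathbb E(-G_j-c)_+,\qquad\psi^*(c)=\mathbb E(-G^*-c)_+.$$
The function $\psi$ is convex, and $\psi^*$ is affine between consecutive points of
$$t-\lambda\ <\ 0\ \le\ t-1\ \le\ \lambda(t-1)\ <\ t\lambda-1.$$
So we need only check these points and the two outer half-lines. For $c\ge0$,
$$\psi(c)=\sum_z\big(ta_1(z)-a_0(z)-c\,r_i(z)\big)_+.$$

- For $c\le t-\lambda$, both functions equal $t-1-c$, because $G_j,G^*\le\lambda-t$.
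- Convexity of $t\mapsto H_t(a_0\|a_1)$, together with $H_1\le\beta$ and $H_\lambda=0$, gives $H_t(a_0\|a_1)\le(\lambda-t)p$. Hence $\psi(0)=t-1+H_t(a_0\|a_1)\le t-1+(\lambda-t)p=\psi^*(0)$.
- At $c=t-1$, the expression inside the positive part is $(a_1-a_0)+(t-1)(a_1-r_i)$. Hence $\psi(c)\le\beta+(t-1)\gamma=\psi^*(c)$.
- At $c=\lambda(t-1)$, it is $(a_1-a_0)+(t-1)(a_1-\lambda r_i)\le a_1-a_0$. Hence $\psi(c)\le\beta=\psi^*(c)$.
- For $c\ge t\lambda-1$, both functions vanish, because $ta_1-a_0\le(t-1/\lambda)a_1\le(t\lambda-1)r_i$. ∎

*Proof of Theorem 4.2.* Let $G_1^*,\dots,G_n^*$ be independent copies of $G^*$, independent of the auxiliary process. Replace $G_n,G_{n-1},\dots,G_1$ by these copies, in that order. When replacing $G_j$, condition on the process before step $j$ and on $G^*_{j+1},\dots,G^*_n$. By Lemma 4.5, the expected positive part of the sum does not decrease. Lemmas 4.4 and 2.2 now give, for $1\le t<\lambda$,
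$$H_t(\mathcal A_{\rm s}(X_0)\|\mathcal A_{\rm s}(X_1))\le\frac1n\,\mathbb E\Big(\sum_jG_j^*\Big)_+=H_t(U_0\|U_1).$$
For $t\ge\lambda$, the left side is zero because $a_0\le\lambda a_1$. The hypotheses are symmetric in $b$, so Lemma 2.1 completes the proof. ∎

## 5 A Nearly Matching Lower Bound under Local DP

The randomizer $\mathcal R_{\beta,\gamma}$ achieves two-sided privacy by merging labels 3 and 4. We show that this merging hides little.

**Theorem 5.1.** *Let $0<\beta\le\gamma$ satisfy (2), so that $\mathcal R_{\beta,\gamma}$ is $\varepsilon_0$-DP and is $(\beta,\gamma)$-bounded on the datasets $(b,*,\dots,*)$. Let $n\ge5$ and $\ell\ge1$, and suppose that*
$$\eta=\min\left\{\sqrt{\frac{2\ell}{sn}},\ \frac{2\ln(\ell\ln^2n)}{\ln n}\right\}<1.$$
*Then for every $\varepsilon\ge0$,*
$$H_{e^{(1-\eta)\varepsilon}}(M_0\|M_1)\ge(1-\eta)\,H_{e^\varepsilon}(U_0\|U_1)-e^{-\ell}.$$

*Proof.* Draw the users' labels as in $U_0$, and merge labels 3 and 4 to obtain a draw from $M_0$. By Lemma 2.2, the likelihood ratios $L=U_0/U_1$ and $L'=M_0/M_1$ at these draws are
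$$L=1+\frac{(\lambda-1)(n_0-n_1)}{T},\qquad L'=1+\frac{(\lambda-1)(n_0-n_1)}{T'},\tag{8}$$
where
$$T=n_0+\lambda n_1+\lambda n_2+n_3,\qquad T'=n_0+\lambda n_1+\lambda n_2+\theta(n_3+n_4).$$

Condition on every user's merged label. Each user $i\ge2$ in the merged class has label 3 independently with probability $\theta$. User 1, if in that class, has label 3 with certainty. By the Chernoff bound, with probability at least $1-e^{-\ell}$,
$$T\ge T'-\sqrt{2\ell T'}.\tag{9}$$

We claim that (9) and $L>1$ imply $L'\ge L^{1-\eta}$. If $\sqrt{2\ell/T'}\le\eta$, then (8) and concavity give
$$L'\ge1+(1-\eta)(L-1)\ge L^{1-\eta}.$$
Since $T'\ge\theta n\ge sn$, this proves the claim when $\eta$ equals the first term of the minimum.

Otherwise put $K=\ell\ln^2n=n^{\eta/2}<\sqrt n$. If $T'\ge K$, then $\sqrt{2\ell/T'}\le\sqrt2/\ln n\le\eta$, and the preceding argument applies. If $T'<K$, then $n/\lambda\le\theta n\le T'$ gives $\lambda>\sqrt n>T'$. This forces $n_1=n_2=0$. Since $L>1$, we have $n_0\ge1$, and so
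$$L'\ge1+\frac{\lambda-1}{K}\ge\frac\lambda K\ge\lambda^{1-\eta}\ge L^{1-\eta}.$$
This proves the claim.

For $x\in[0,1]$ we have $1-x^{1-\eta}\ge(1-\eta)(1-x)$. Thus, whenever (9) holds,
$$\big(1-e^{(1-\eta)\varepsilon}/L'\big)_+\ge(1-\eta)\big(1-e^\varepsilon/L\big)_+.$$
The expectations of the two positive parts are the two hockey-stick divergences. Both positive parts lie in $[0,1]$, so the failure of (9) costs at most $e^{-\ell}$. ∎

To interpret the theorem, let $\varepsilon_U(\delta)$ be the least $\varepsilon\ge0$ for which $U_0$ and $U_1$ are $(\varepsilon,\delta)$-indistinguishable. Let $\varepsilon^*(\delta)$ be the corresponding worst case over $(\beta,\gamma)$-bounded adaptive protocols with $\varepsilon_0$-DP randomizers. Under (2), Theorems 4.2 and 5.1 with $\ell=\ln(n/\delta)$ give, whenever $\eta<1$,
$$(1-\eta)\,\varepsilon_U\!\left(\frac{1+1/n}{1-\eta}\,\delta\right)\le\varepsilon^*(\delta)\le\varepsilon_U(\delta).$$
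If $\ln(1/\delta)\le n^{o(1)}$, then $\eta\to0$ uniformly in $\varepsilon_0$, $\beta$ and $\gamma$.

When $\gamma=\beta$, we have $M_b=P_b(\varepsilon_0,p)$, and (2) reads $p\le1/(\lambda+2)$. For these $p$ and $\delta$, the withdrawn bound is therefore correct up to factors $1+o(1)$ in $\varepsilon$ and $\delta$, provided that $\beta$ bounds the distance between *all* pairs of inputs. For $k$RR with $k\ge3$, this proves the closeness of the upper and lower bounds that the erratum observes numerically.

## 6 A Separation from Decomposition Bounds

Following [SCW25], a *decomposition* of a randomizer $\mathcal R$ on $X_0,X_1$ is a representation by mixtures
$$\mathcal R(x_1^b)=\sum_k\alpha_k^bQ^k,\qquad\mathcal R(x_i)=\sum_kc_kQ^k+(1-c)Q_i\quad(i\ge2).$$
Here $c=\sum_kc_k$, and neither $c_k$ nor $Q^k$ depends on $i$. Its *reduced pair* $(B_0,B_1)$ records how many users choose each component $Q^k$. This class includes the reductions of [BBGN19], [FMT21, Theorem 3.2] and [FMT23, Lemma 7.3].

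The basic form of Hadamard response [ASZ19] takes $x\in\mathbb F_2^d\setminus\{0\}$ and reports $z\in\mathbb F_2^d$. The probability of $z$ is $2^{1-d}\lambda/(\lambda+1)$ if $\langle x,z\rangle=0$, and $2^{1-d}/(\lambda+1)$ otherwise.

**Theorem 6.1.** *Let $n$ be sufficiently large, $\varepsilon_0=\ln n$ and $d=\lceil\log_2(2n)\rceil$. Shuffled Hadamard response is $(\ln\ln n+O(1),\,n^{-2})$-DP. However, there are neighboring datasets on which no decomposition has a $(\ln(n-1),\,n^{-2})$-indistinguishable reduced pair.*

*Proof.* Distinct inputs $x,x'$ are linearly independent. Hence, for $1\le t\le\lambda$,
$$H_t(\mathcal R(x)\|\mathcal R(x'))=\frac{\lambda-t}{2(\lambda+1)}.$$
The protocol is thus $(\tau/2,\tau/2)$-bounded on every neighboring pair. Corollary 4.3 applies with $C\le2$ and $\ell=\ln(2n^2)$, and gives $e^\varepsilon=O(\ln n)$.

For the second assertion, let $x_1^0\ne x_1^1$, and let $x_2,\dots,x_n$ contain a basis. Every $z\ne0$ has the smaller of its two probabilities under some $x_i$. So every decomposition satisfies
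$$c\le\sum_z\min_{i\ge2}\Pr[\mathcal R(x_i)=z]\le\frac2{\lambda+1}+2^{1-d}\le\frac3n.$$
With probability $(1-c)^{n-1}$, the counts sum to one and reveal the component chosen by user 1. At $t=n-1$, data processing therefore gives
$$H_t(B_0\|B_1)\ge(1-c)^{n-1}H_t(\alpha^0\|\alpha^1)\ge\frac{(1-3/n)^{n-1}}{2(n+1)}>n^{-2}.\qquad∎$$

## 7 A Numerical Example

Take $n=10^6$, $\lambda=10^5$ and $p=\delta=10^{-7}$. Then $\varepsilon_0\approx11.5$ and $\beta\approx0.01$.

*The withdrawn bound.* By (5), $\Pr_{P_0}[n_0\ge6]<3\cdot10^{-9}$. Outside this event, $P_0/P_1\le1+0.5/0.989$. Claim $\mathsf L(p)$ would therefore give $\varepsilon\le0.41$.

*The counterexample.* By (4), $M_0(E)\ge4.08\cdot10^{-7}$ and $M_0(E)/M_1(E)\ge9090$. Since $e^{8.8}<6635$, we get $H_{e^{8.8}}(M_0\|M_1)>\delta$. The true parameter exceeds $8.8$.

*The corrected bound with $\gamma=\beta$.* The same tail estimate for $n_0$ holds under $U_0$. Hoeffding's inequality gives $T\ge n-n_4\ge0.98n$ except with probability at most $e^{-200}$. By (8) and Theorem 4.2, every $(\beta,\beta)$-bounded protocol has $\varepsilon\le\ln(1+0.5/0.98)<0.42$.

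## References

- [ASZ19] J. Acharya, Z. Sun and H. Zhang. Hadamard response: Estimating distributions privately, efficiently, and with little communication. AISTATS 2019.
- [BBGN19] B. Balle, J. Bell, A. Gascón and K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.
- [Bla53] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24, 1953.
- [CSUZZ19] A. Cheu, A. Smith, J. Ullman, D. Zeber and M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
- [EFMRTT19] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar and A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. SODA 2019.
- [FMT21] V. Feldman, A. McMillan and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. FOCS 2021. arXiv:2012.12803.
- [FMT23] V. Feldman, A. McMillan and K. Talwar. Stronger privacy amplification by shuffling for Rényi and approximate differential privacy. SODA 2023. Numbering follows arXiv:2208.04591, with errata.
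- [SCW25] P. Su, H. Cheng and P. Wang. A unified framework and efficient computation for privacy amplification via shuffling. arXiv:2504.07414.
- [Shv26] A. Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029.
- [TL26] S. Takagi and S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154.
- [W+23] S. Wang et al. Privacy amplification via shuffling: Unified, simplified, and tightened. arXiv:2304.05007.

## A Proof of Corollary 4.3

By Theorem 4.2, it suffices to consider $(U_0,U_1)$. Let $T$ be as in (8), and put $N=n-n_4\le T$.

Let $V=\mathrm{Hist}(u_*;u_*)$. Lemma 2.2 gives
$$\chi^2(U_0\|U_1)=\frac{(\lambda-1)^2}{n}\,\mathbb E_V\frac{(n_0-n_1)^2}{T}\le\frac{(\lambda-1)^2}{n}\,\mathbb E_V\frac{(n_0-n_1)^2}{N},$$
with $0/0=0$. Given $N$, the difference $n_0-n_1$ is a sum of $N$ independent centered variables, each of variance $2p/(1-\gamma)$. The last expectation is therefore at most $2p/(1-\gamma)$. This proves the first bound.

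For the second bound, work under $U_0$. User 1 contributes at most 1 to $n_0-n_1$. The other users contribute independent centered variables in $[-1,1]$, with total variance at most $2np$. By Bernstein's inequality, except with probability at most $e^{-\ell}$,
$$n_0-n_1\le1+2\sqrt{np\ell}+\tfrac23\ell\le2\sqrt{np\ell}+3\ell.$$

Next we show that $T\ge n/(2C)$ except with probability at most $e^{-\ell}$.

- Suppose that $n\ge8\lambda\ell$. User 1 contributes at least 1 to $T$. Every other user contributes an independent variable in $[0,\lambda]$ with mean $p+\lambda p+\lambda q+s=1$. The Chernoff bound gives $\Pr[T<n/2]\le e^{-n/(8\lambda)}\le e^{-\ell}$.
- Suppose that $(1-\gamma)n\ge8\ell$. Here $N$ is distributed as $1+\mathrm{Bin}(n-1,1-\gamma)$. The Chernoff bound gives $\Pr[N<(1-\gamma)n/2]\le e^{-\ell}$.

Substituting both estimates into (8) shows that $\Pr_{U_0}[L>e^\varepsilon]\le2e^{-\ell}=\delta$. Hence $H_{e^\varepsilon}(U_0\|U_1)\le\delta$. The reverse direction follows by symmetry. ∎
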